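\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Proving That Contraction Filters Prevent Model Collapse\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Han et al.\ \cite{han} on recursive training with a contracting filter: if the noise level tends to zero, then the parameter error satisfies $\PP(\|\e_t\|>\delta)\to0$ for every $\delta>0$. The existing argument passes through martingale orthogonality, Jensen's inequality and a nonlinear recurrence. We use none of these. On every sample path, the triangle inequality bounds the error by an arbitrarily small constant plus a geometrically discounted sum of the initial error and the past noise. Markov's inequality then gives the theorem. The proof needs no lemma. It also shows that the noise may be biased and that only its first absolute moment has to vanish.
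\end{abstract}

\section{Introduction}

\subsection{The Problem of Model Collapse in Recursive Training}

A generative model trained on the output of its predecessor inherits the errors of that predecessor and adds new ones. The resulting loss of the original distribution over many generations is called \textbf{model collapse} \cite{shumailov}.

\subsection{Foundations: Random Walks and Filters}

Xu, He and Cheng \cite{xu} describe the successive parameter estimates as a random walk, whose steps shrink as the sample size grows. They keep the walk near the true parameter by letting the sample size grow superlinearly, and faster still if the estimator has substantial bias.

Han et al.\ \cite{han} add a \textbf{filter} that contracts the error in each generation. Their main theorem \cite[Theorem 2.7]{han} says that the error then tends to zero in probability, however slowly the noise level decays. The difficulty is that the contraction factor may approach $1$ near the origin, while the noise need not be summable.

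\subsection{The Prevailing Proof: A Nonlinear Recurrence for the Second Moment}
\label{sec:old}

The only proof of this theorem that we know in the literature is the one in \cite{han}. It follows the mean $x_t$ of a quadratic Lyapunov function through four stages.
\begin{enumerate}
\item Expand the square and remove the cross term by conditioning on the past.
\item Apply Jensen's inequality to reach $x_{t+1}\le x_t-f(x_t)+\sigma_t^2$, where the convex function $f$ measures the contraction and $\sigma_t$ is the noise level.
\item Prove that this nonlinear recurrence forces $x_t\to0$.
\item Apply Markov's inequality.
\end{enumerate}
Stage 3 takes two lemmas in \cite{han}.\footnote{The first lemma needs a repair. Its proof takes the limit superior of a subsequence to be at least that of the whole sequence. Its statement fails for $f(x)=2x$, $b=1$ and the sequence $0,1,0,1,\dots$. The hypotheses of the theorem exclude this $f$.} It can instead be done with a standard lemma from the theory of weakly contractive maps begun in \cite{alber}; see \cite[Lemma 3.1]{powell} for a proof and \cite{neri} for a wider study. That proof first shows by contradiction that the sequence enters a small interval, and then shows by cases that it stays in a slightly larger one. We regard the four stages with this lemma as the simplest existing route. If the initial error has infinite second moment, that route also needs a localization step.

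\subsection{Our Approach: Dominating the Error by a Linear Recursion}

Outside a ball of radius $\eps$, the filter contracts by a fixed factor $q<1$. Inside the ball, it does not expand. Hence \textbf{the error exceeds the solution of a scalar linear recursion by at most $\eps$}, on every path and at every time. The linear recursion is solved by a geometric sum, whose expectation can be bounded term by term.

\textbf{Origins of the ideas.} Bounding a perturbed strict contraction by a geometric sum of its errors is due to Ostrowski \cite{ostrowski}. Contraction factors that are uniform away from zero go back to Rakotch \cite{rakotch}. Deterministic stability theorems for nonlinear contractions appear in \cite{jachymski,butnariu}, and our bound has the form of an input-to-state stability estimate \cite{jiang} with an offset. Gupta, Jain and Glynn \cite{gupta} also study random iterations through a dominating scalar process, in their case a Markov chain.

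A deterministic theorem for vanishing errors cannot simply be applied path by path, because the noise here need not vanish almost surely (Section~\ref{sec:limits}). Our observation is that the offset $\eps$ makes the bound \emph{linear} in the size of the noise, so that vanishing in mean is enough.

\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{A Simpler Proof:} Appendix~\ref{app:main} proves the main theorem of \cite{han} in full, directly from its assumptions.
\item \textbf{Weaker Hypotheses:} The same proof covers noise that is biased, arbitrarily dependent, or of infinite variance.
\item \textbf{The Companion Results:} We recover the other two theorems of \cite{han}, and extend the one on sample growth to biased estimators. The main proof does not depend on either.
\end{itemize}

\section{Mathematical Model and Results}

\subsection{Mathematical Model}

The parameter error $\e_t\in\R^d$ starts from an arbitrary random vector $\e_0$ and evolves by
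\begin{equation}\label{eq:system}
\e_{t+1}=A(\e_t)\e_t+\bxi_t ,\qquad t\ge0.
\end{equation}
The measurable matrix-valued map $A$ represents the filter, and $\bxi_t$ is the estimation noise. Fix a symmetric positive definite matrix $P$. We write $\|\cdot\|$ for the Euclidean norm and put
\[
V(\e)=\e^TP\e,\qquad |\e|=\sqrt{V(\e)}.
\]
Thus $|\cdot|$ is a norm, and $\lambda_{\min}(P)\|\e\|^2\le|\e|^2\le\lambda_{\max}(P)\|\e\|^2$. The next three assumptions are those of \cite{han}.

\medskip\noindent\textbf{The first assumption makes the noise fade.}

\begin{assumption}[Noise]\label{as:noise}
With $\mathcal F_t=\sigma(\e_0,\bxi_0,\dots,\bxi_{t-1})$, we have almost surely
\[
\E[\bxi_t\mid\mathcal F_t]=0,\qquad \E[V(\bxi_t)\mid\mathcal F_t]\le\sigma_t^2,
\]
where the $\sigma_t$ are positive numbers tending to $0$.
\end{assumption}

\noindent\textbf{The other two describe how strongly the filter pulls.}

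\begin{assumption}[Contraction]\label{as:contract}
For some continuous $c:\R^d\to[0,1)$ and all $\e\in\R^d$,
\[
A(\e)^TPA(\e)\preceq(1-c(\e))P.
\]
\end{assumption}

\begin{assumption}[Strength of the contraction]\label{as:convex}
For all $\e\in\R^d$,
\[
c(\e)V(\e)\ge f(V(\e)),
\]
where $f:[0,\infty)\to[0,\infty)$ is convex, vanishes at $0$ and is positive elsewhere.
\end{assumption}

\subsection{Main Theoretical Result}

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:system} satisfy Assumptions~\ref{as:contract} and~\ref{as:convex}. Suppose that Assumption~\ref{as:noise} holds or, more generally, that the numbers $m_t=\E|\bxi_t|$ are finite and tend to $0$. Then for every $\delta>0$,
\[
\lim_{t\to\infty}\PP(\|\e_t\|>\delta)=0 .
\]
\end{theorem}

\begin{remark}
Assumption~\ref{as:noise} is indeed a special case, since it gives $m_t\le(\E V(\bxi_t))^{1/2}\le\sigma_t$ by the Cauchy--Schwarz inequality. That case is \cite[Theorem 2.7]{han}.
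\end{remark}

\subsection{The Rate of Convergence}

For centered noise, splitting into the inside and the outside of a ball also gives the rates of \cite[Theorem 2.10]{han}.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:noise}--\ref{as:convex} hold, put $x_t=\E V(\e_t)$, and suppose that $x_0<\infty$. Suppose also that $f(r)\ge c_1r^p$ on $(0,r_0]$ and $\sigma_t^2=O(t^{-\beta})$, where $p\ge1$ and $c_1,r_0,\beta>0$. Then $x_t=O(t^{-\rho})$, where
\[
\rho=\beta\quad\text{if }p=1,\qquad
\rho=\min\Big\{\frac1{p-1},\frac\beta p\Big\}\quad\text{if }p>1.
\]
\end{theorem}

\begin{remark}
For $p=1$, the bound in \cite{han} is the maximum of $t^{-\beta}$ and a decaying exponential, which has the same order as $t^{-\beta}$.
\end{remark}

\subsection{The Connection with Sample Growth}

We now take the noise to be the error of an estimator $\mathcal M$ for a family $\{\PP_\theta:\theta\in\Theta\}$. Part 1 below is the tail condition of \cite[Assumption 1]{xu}. Part 2 states its link with \eqref{eq:system}, which is implicit in \cite{han}.

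\begin{assumption}[Estimator]\label{as:tail}
\leavevmode
\begin{enumerate}
\item There are $C_1,C_2,\gamma>0$ and positive numbers $r(n)\to\infty$ such that, for all $\theta\in\Theta$, $n\ge1$ and $s>0$, an i.i.d.\ sample $\mathcal D$ of size $n$ from $\PP_\theta$ satisfies
\[
\PP(\|\mathcal M(\mathcal D)-\theta\|\ge s)\le C_1\exp(-C_2r(n)s^\gamma).
\]
\item Given the past, $\bxi_t$ has the law of $\mathcal M(\mathcal D)-\theta$ for a deterministic sample size $n_t$ and a parameter $\theta\in\Theta$ that may depend on the past.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:sample}
If Assumptions~\ref{as:contract}, \ref{as:convex} and~\ref{as:tail} hold and $n_t\to\infty$, then $\PP(\|\e_t\|>\delta)\to0$ for every $\delta>0$, \textbf{whether or not $\mathcal M$ is unbiased}.
\end{theorem}

\begin{remark}
The case $n_t=t$, $r(n)=n^\kappa$ with $\kappa>0$ is \cite[Theorem 2.12]{han}, which is proved there for unbiased $\mathcal M$.
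\end{remark}

\section{Discussion}

\subsection{Theoretical Implications}

The table compares the route of Section~\ref{sec:old} with ours. Both end with Markov's inequality.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Second-moment route & This paper\\
\midrule
Adding the noise & martingale orthogonality & triangle inequality\\
Use of convexity & Jensen's inequality; $f$ is monotone & $f(r)/r$ is monotone\\
Scalar recurrence & nonlinear & linear\\
Its convergence & a separate lemma & an explicit geometric sum\\
Initial error & second moment, or localization & arbitrary\\
\bottomrule
\end{tabular}
\end{center}

The filter enters our proof only through inequality \eqref{eq:ball} below. Theorem~\ref{thm:main} therefore remains true if the filter is retrained in every generation, provided that all the filters satisfy Assumptions~\ref{as:contract} and~\ref{as:convex} with the same $P$ and $f$. The continuity of $c$ is never used.

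\subsection{Limitations}\label{sec:limits}

In the two examples below, $d=1$, $P=1$, $A=\frac12$, $c=\frac34$ and $f(r)=\frac34r$.
\begin{enumerate}
\item The abstract of \cite{han} mentions convergence with constant sample sizes, but the theorem there assumes $\sigma_t\to0$. This hypothesis cannot be dropped. If the $\bxi_t$ are i.i.d.\ $N(0,1/n)$, then $\e_t$ converges in law to $N(0,4/(3n))$.
\item The convergence need not be almost sure. Let $\e_0=0$, and let the $\bxi_t\in\{-1,0,1\}$ be independent and symmetric with $\PP(\bxi_t\ne0)=1/(t+1)$. Assumption~\ref{as:noise} holds. By the second Borel--Cantelli lemma, almost surely $|\e_{t+1}|+|\e_t|\ge|\bxi_t|=1$ infinitely often.
\item The results concern the model \eqref{eq:system}. They do not show that a trained neural filter satisfies the contraction assumptions.
\end{enumerate}

\section{Conclusion}

\subsection{Summary}
Up to an arbitrarily small offset, the filtered error is dominated by a stable linear recursion. This proves the theorem of Han et al.\ and removes its unbiasedness hypothesis.

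\subsection{Future Work}
Inequality \eqref{eq:ball} involves only the norms of the error before and after filtering. It would be useful to certify it for a trained network.

\begin{thebibliography}{99}

\bibitem{alber} Ya.~I. Alber and S. Guerre-Delabriere. Principle of weakly contractive maps in Hilbert spaces. In \emph{New Results in Operator Theory and Its Applications}, Oper. Theory Adv. Appl. 98, pages 7--22. Birkh\"auser, 1997.

\bibitem{butnariu} D. Butnariu, S. Reich and A.~J. Zaslavski. Asymptotic behavior of inexact orbits for a class of operators in complete metric spaces. \emph{J. Appl. Anal.} 13:1--11, 2007.

\bibitem{gupta} A. Gupta, R. Jain and P. Glynn. Probabilistic contraction analysis of iterated random operators. arXiv:1804.01195.

\bibitem{han} Z. Han, Y. Liang, R. Wang, Y. Luo, Y. Huang, X. Song and D. Wei. Preventing model collapse via contraction-conditioned neural filters. arXiv:2512.00757, 2025.

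\bibitem{jachymski} J.~R. Jachymski. An extension of A. Ostrowski's theorem on the round-off stability of iterations. \emph{Aequationes Math.} 53:242--253, 1997.

\bibitem{jiang} Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica} 37:857--869, 2001.

\bibitem{neri} M. Neri and T. Powell. A computational study of a class of recursive inequalities. arXiv:2207.14559, 2022.

\bibitem{ostrowski} A.~M. Ostrowski. The round-off stability of iterations. \emph{Z. Angew. Math. Mech.} 47:77--81, 1967.

\bibitem{powell} T. Powell and F. Wiesnet. Rates of convergence for asymptotically weakly contractive mappings in normed spaces. arXiv:2104.14495, 2021.

\bibitem{rakotch} E. Rakotch. A note on contractive mappings. \emph{Proc. Amer. Math. Soc.} 13:459--465, 1962.

\bibitem{shumailov} I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal. AI models collapse when trained on recursively generated data. \emph{Nature} 631:755--759, 2024.

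\bibitem{xu} S. Xu, H. He and G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eps=\frac13\delta\sqrt{\lambda_{\min}(P)}$, so that $\|\e\|>\delta$ implies $|\e|>3\eps$. Since $f$ is convex and $f(0)=0$, the ratio $f(r)/r$ is nondecreasing. Assumption~\ref{as:convex} therefore gives
\begin{equation}\label{eq:slope}
0<f(\eps^2)/\eps^2\le c(\e)<1\qquad\text{whenever }|\e|\ge\eps .
\end{equation}
Let $q=\sqrt{1-f(\eps^2)/\eps^2}\in(0,1)$. By Assumption~\ref{as:contract}, $|A(\e)\e|\le q|\e|$ if $|\e|\ge\eps$, and $|A(\e)\e|\le|\e|<\eps$ otherwise. So for all $\e$,
\begin{equation}\label{eq:ball}
|A(\e)\e|\le\max\{\eps,\,q|\e|\}.
\end{equation}

Define $u_0=|\e_0|$ and $u_{t+1}=qu_t+|\bxi_t|$. Then $|\e_t|\le\eps+u_t$ for all $t$. This is clear for $t=0$, and if it holds for $t$, the triangle inequality gives
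\[
|\e_{t+1}|\le\max\{\eps,\,q(\eps+u_t)\}+|\bxi_t|\le\eps+qu_t+|\bxi_t|=\eps+u_{t+1}.
\]

Since $u_t=q^t|\e_0|+\sum_{j=0}^{t-1}q^j|\bxi_{t-1-j}|$, Markov's inequality applied to the sum yields
\[
\PP(\|\e_t\|>\delta)\le\PP(u_t>2\eps)\le\PP\big(q^t|\e_0|>\eps\big)+\frac1\eps\sum_{j=0}^{t-1}q^jm_{t-1-j}.
\]
The first term tends to $0$ because $|\e_0|$ is finite. The sum tends to $0$ because its $j$th term tends to $0$ and is at most $q^j\sup_km_k$, which is summable in $j$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $s>0$ and $a=f(s)/s$. The derivation of \eqref{eq:slope} applies with $\eps^2=s$, so $0<a<1$ and $c(\e)\ge a$ when $V(\e)\ge s$. Hence $c(\e)V(\e)\ge a(V(\e)-s)$ for all $\e$, the right side being negative when $V(\e)<s$. It follows that
\[
V(A(\e)\e)\le(1-a)V(\e)+as .
\]
Each $\e_t$ is square integrable by induction, so Assumption~\ref{as:noise} makes the cross term in $\E V(\e_{t+1})$ vanish. Thus $x_{t+1}\le(1-a)x_t+as+\sigma_t^2$, or equivalently
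\begin{equation}\label{eq:moment}
x_{t+1}-2s\le(1-a)(x_t-2s)+\sigma_t^2-f(s).
\end{equation}
For fixed $s$ we eventually have $\sigma_t^2\le f(s)$, so $\limsup_t x_t\le2s$. Therefore $x_t\to0$.

As in \cite{han}, we now compare with a power. Choose $D>0$ with $\sigma_t^2\le Dt^{-\beta}$ for $t\ge1$. There are $K>0$ and an integer $M\ge1$ such that $s_k=Kk^{-\rho}$ satisfies
\begin{equation}\label{eq:power}
s_k\le r_0,\qquad c_1s_k^p\ge Dk^{-\beta}+2\rho Kk^{-\rho-1}\qquad\text{for all }k\ge M.
\end{equation}
Indeed, if $p>1$, then $\rho p\le\min\{\beta,\rho+1\}$, and the second inequality holds for any $K$ with $c_1K^p\ge D+2\rho K$. If $p=1$, it holds for $K=2D/c_1$ and $M\ge4\beta/c_1$. Enlarging $M$ gives the first inequality.

Since $s_k-s_{k+1}\le\rho Kk^{-\rho-1}$, \eqref{eq:power} implies $f(s_k)\ge Dk^{-\beta}+2(s_k-s_{k+1})$ for $k\ge M$. As $x_t\to0$, we can choose $N\ge0$ with $x_{N+M}\le2s_M$. If $k\ge M$ and $x_{N+k}\le2s_k$, then \eqref{eq:moment} with $s=s_k$ gives
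\[
x_{N+k+1}\le2s_k+Dk^{-\beta}-f(s_k)\le2s_{k+1}.
\]
By induction, $x_{N+k}\le2Kk^{-\rho}$ for all $k\ge M$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

The tail bound of Assumption~\ref{as:tail} is uniform in $\theta$, so it holds for $\bxi_t$ unconditionally. Integrating it gives
\[
\E\|\bxi_t\|\le\int_0^\infty C_1e^{-C_2r(n_t)s^\gamma}\,ds
=\frac{C_1\,\Gamma(1+1/\gamma)}{(C_2r(n_t))^{1/\gamma}}\longrightarrow0 .
\]
Since $m_t\le\sqrt{\lambda_{\max}(P)}\,\E\|\bxi_t\|$, Theorem~\ref{thm:main} applies. \qed

\end{document}
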